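# Noisy Inference and the First Repeated Guess

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stephan proved that learning in the limit from a noisy informant has the same power as finite learning from a correct informant with the halting problem $K$ as oracle. This note gives a shorter proof, valid for functions and for sets and relative to every oracle. The finite learner uses $K$ to build one noisy informant, block by block, on which the given learner can repeat a guess only if that guess is final. It then outputs the first repeated guess.

## 1 Introduction

A scientist who works with unreliable measurements may arrive at the right theory without ever knowing it. Suppose that a colleague has the correct values and wants to find out this theory. She hands over data in rounds. In round $n$ she reports the truth about the experiments $0,1,\ldots,n$ and says whatever she likes about the others, trying each time to make the scientist revise the theory. Her freedom shrinks from round to round, so if she fails once, she fails for ever. And she must fail eventually, since all her lies are corrected in the end. The theory held at her first failure is therefore the right one.

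Stephan [10] formalized this kind of noise within Gold's model of inductive inference [6]. It was studied further by Case, Jain and Stephan [4] and by Lange and Grieser [7]. Stephan's main result is the equality $\mathrm{FinInf}[K]=\mathrm{NoisyInf}$ [10, Theorem 2.1]. In his proof of the harder inclusion, the finite learner searches through candidate strings for a locking sequence. One noisy informant is constructed to show that whatever the search finds is correct. A second one, obtained by forcing mindchanges in the manner of Blum and Blum [1], shows by contradiction that the search succeeds.

The proof below takes the forcing of mindchanges from these two papers, but makes it the learning algorithm itself. The search for locking sequences and the separate informant for correctness then disappear: convergence on a single informant gives both termination and correctness. For the other inclusion, Stephan's majority count and his comparison of competing consistent strings are replaced by one time-bounded simulation, which is the usual argument for Shoenfield's Limit Lemma [8].

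The technique of letting $K$ decide whether a suitable finite extension exists, while the target is coded in, is that of Friedberg's jump inversion [5]. It has been applied to converging sequences in computable analysis. Brattka, Hendtlass and Kreuzer [3, Theorem 14.11] showed that a computable map between converging sequences can be imitated on their limits with the oracle $K$. Brattka [2, Theorem 3.1] computes from $f$ and $K$ a sequence converging to $f$ together with the whole Turing jump of that sequence. Stephan's theorem could also be obtained from these constructions by translating between informants and converging sequences. The contribution here is a direct argument with a simple stopping rule, which needs neither the translation nor the jump of the sequence. None of the cited theorems is used in the proofs.

**Definition 1.1** [10] A *target* is a total recursive function or an r.e. set. In both cases it is presented through a total function $f$, for a set its characteristic function. An *index* for the target is an $e$ such that $\varphi_e$ is the function or $W_e$ is the set.

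An *informant* for $f$ is an infinite sequence listing exactly the pairs $(x,f(x))$. A *noisy informant* for $f$ is an infinite sequence of pairs such that, for each $x$, infinitely many entries are $(x,f(x))$ and only finitely many entries have the form $(x,y)$ with $y\neq f(x)$. The total number of false entries may be infinite.

An *inductive inference machine* (IIM) is a recursive function mapping finite strings of pairs to numbers or to the symbol ?, which stands for "no guess". A class $\mathcal L$ of targets is in NoisyInf iff some IIM converges to an index for $f$ on every noisy informant for every $f\in\mathcal L$. It is in FinInf iff some IIM makes exactly one guess on every informant for every $f\in\mathcal L$, and that guess is an index for $f$. The classes $\mathrm{NoisyInf}[A]$ and $\mathrm{FinInf}[A]$ are obtained by giving the IIM the oracle $A$.

Two routine remarks fix the form of the machines.

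First, a finite learner with oracle $A$ is the same as a program $P$ with oracles $A$ and $f$ which halts with an index for $f$ whenever $f\in\mathcal L$. Given the learner, $P$ feeds it $(0,f(0)),(1,f(1)),\ldots$ until it makes its guess. Given $P$, the learner runs it and, at a query for $f(x)$, waits for this value to appear in the informant. In particular the order of the informant is irrelevant.

Second, it is no restriction that IIMs are total. A partial machine $M$ can be replaced by the one which on input $\sigma$ outputs $M(\eta)$ for the longest prefix $\eta$ of $\sigma$ on which $M$ halts within $|\sigma|$ steps, and ? if there is no such prefix. This preserves every limit of $M$.

The remaining notation is standard [9]. The empty string is $\lambda$, the finite sets $K_0\subseteq K_1\subseteq\ldots$ form a recursive enumeration of $K$, and $A'$ is the halting problem relative to $A$. The word "first", applied to strings, refers to a fixed effective listing of all strings.

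Section 2 proves the main theorem. Section 3 shows that the same construction gives Stephan's result on behaviorally correct inference.

## 2 Inference From Noisy Informant

The data of one round is described by the following notion. A finite string of pairs is an *$n$-block* for $f$ iff the pairs $(x,y)$ with $x\le n$ occurring in it are exactly $(0,f(0)),\ldots,(n,f(n))$. Order and repetitions do not matter, and pairs with $x>n$ are unrestricted. An example is

$$\beta_n=(0,f(0))\,(1,f(1))\ldots(n,f(n)).$$

**Theorem 2.1** (Stephan) $\mathrm{FinInf}[K]=\mathrm{NoisyInf}$, *both for classes of functions and for classes of sets.*

**Proof:** $\mathrm{NoisyInf}\subseteq\mathrm{FinInf}[K]$: Let $M$ learn $\mathcal L$ from noisy informant. Given $f$, put $\sigma_0=\lambda$ and $\sigma_{n+1}=\sigma_n\tau_n$, where

$$\tau_n=\begin{cases}\text{the first $n$-block $\tau$ with } M(\sigma_n\tau)\neq M(\sigma_n) & \text{if there is one;}\\ \beta_n & \text{otherwise.}\end{cases}$$

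Whether the first case applies is an r.e. question about the finite data $\sigma_n$ and $\beta_n$, so $K$ decides it. Hence the following is a program with oracles $K$ and $f$:

> Compute $\sigma_0,\sigma_1,\ldots$ up to the first $n$ with $M(\sigma_{n+1})=M(\sigma_n)$, and output $M(\sigma_n)$.

Let $f\in\mathcal L$. The sequence $\tau_0\tau_1\tau_2\ldots$ is a noisy informant for $f$, since every $\tau_m$ with $m\ge x$ contains $(x,f(x))$ and no other pair with argument $x$. So the guesses $M(\sigma_m)$ converge to an index $e$ for $f$, and the program halts at some $n$. By the choice of $\tau_n$, every $n$-block $\tau$ then satisfies $M(\sigma_n\tau)=M(\sigma_n)$. But $\tau_n\tau_{n+1}\ldots\tau_m$ is an $n$-block for each $m\ge n$. Taking $m$ large gives $M(\sigma_n)=M(\sigma_{m+1})=e$.

$\mathrm{FinInf}[K]\subseteq\mathrm{NoisyInf}$: Let the program $P$ learn $\mathcal L$ finitely with oracle $K$. For a string $\sigma$, let $f_\sigma(x)$ be the value $y$ in the last pair $(x,y)$ with argument $x$ in $\sigma$, or $0$ if there is no such pair. Define a recursive IIM $M$ as follows:

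> On input $\sigma$, run $P$ for $|\sigma|$ steps with oracles $K_{|\sigma|}$ and $f_\sigma$. Output its result if it halts, and ? otherwise.

Let $T$ be a noisy informant for $f\in\mathcal L$. As $\sigma$ runs through the prefixes of $T$, the oracles $K_{|\sigma|}$ and $f_\sigma$ converge pointwise to $K$ and $f$. With the true oracles, $P$ halts with an index $e$ for $f$ after finitely many steps and queries. So for all sufficiently long $\sigma$ the simulation is exactly this computation, and $M(\sigma)=e$. ∎

The proof only copies guesses and compares them for equality, so it applies to any space of hypotheses. It also yields the relativized theorem [10, Corollary 2.2 (a)].

**Corollary 2.2** $\mathrm{FinInf}[A']=\mathrm{NoisyInf}[A]$ *for every oracle $A$.*

**Proof:** If $M$ is $A$-recursive, then the question in the definition of $\tau_n$ is r.e. in $A$. The oracle $A'$ decides it and also suffices to run $M$. For the other inclusion, use an $A$-recursive enumeration of $A'$ in place of the sets $K_s$. Both verifications are unchanged. ∎

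## 3 Behaviorally Correct Inference

An IIM learns a function $f$ *behaviorally correctly* from noisy informant iff, on every noisy informant for $f$, almost all of its outputs are indices for $f$. These indices need not be equal. Stephan [10, Theorem 6.1] showed that this freedom adds no power. His test for conflicting guesses and his amalgamation of compatible ones fit into the construction of Section 2, so that again a single informant suffices.

**Theorem 3.1** (Stephan) *For a class $\mathcal L$ of total recursive functions, the following are equivalent:*

(a) $\mathcal L\in\mathrm{FinInf}[K]$.

(b) $\mathcal L\in\mathrm{NoisyInf}$.

(c) *Some IIM learns every $f\in\mathcal L$ behaviorally correctly from noisy informant.*

**Proof:** (a $\Rightarrow$ b) is part of Theorem 2.1, and (b $\Rightarrow$ c) holds by definition.

(c $\Rightarrow$ a): Let $M$ witness (c), and read $\varphi_?$ as the nowhere defined function. Given $f\in\mathcal L$, again put $\sigma_0=\lambda$ and $\sigma_{n+1}=\sigma_n\tau_n$. To choose $\tau_n$, ask $K$ whether there is a *conflict* at stage $n$, that is, whether there are $n$-blocks $\tau,\tau'$ and a number $x$ with

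$$\varphi_{M(\sigma_n\tau)}(x)\!\downarrow\ \neq\ \varphi_{M(\sigma_n\tau')}(x)\!\downarrow.$$

If so, find them by search, query $f(x)$, and let $\tau_n$ be the first of $\tau,\tau'$ whose guess is wrong at $x$. If not, let $\tau_n=\beta_n$.

> At the first stage $n$ without conflict, output an index of the following function $\psi$. On input $x$, run the computations $\varphi_{M(\sigma_n\tau)}(x)$ for all $n$-blocks $\tau$ in parallel and return the first value found.

The program for $\psi$ is obtained effectively from $\sigma_n$ and $\beta_n$ and uses no oracle.

As before, $\tau_0\tau_1\ldots$ is a noisy informant for $f$, so almost all $M(\sigma_m)$ are indices for $f$. A conflict at stage $m$ makes $M(\sigma_{m+1})$ wrong, so there is a first stage $n$ without conflict. For large $m$, the $n$-block $\tau=\tau_n\ldots\tau_m$ satisfies $\varphi_{M(\sigma_n\tau)}=f$. Hence $\psi$ is total, and since there is no conflict at stage $n$, it equals $f$. ∎
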